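# A Trace Proof of Kaniel's Eigenvalue Estimate, in Its Corrected Form

Claude

*Autonomous unpublished manuscript*

**1.** The subject of this note is the generalized gradient (Lanczos) method in exact arithmetic. Let $A$ be a real symmetric matrix and $f$ a unit vector. Write $H_k$ for the span of $f, Af,\dots,A^kf$, write $P$ for the orthogonal projection on $H_k$, and let $B=PA|_{H_k}$ be the *compression* of $A$ to $H_k$. The method approximates the eigenvalues of $A$ by the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $B$.

Following Kaniel [3], we restrict $A$ to the smallest invariant subspace containing $f$; this changes neither $H_k$ nor $B$. Then $A$ has simple eigenvalues $\lambda_1>\cdots>\lambda_n=\lambda_{\min}$, its orthonormal eigenvectors $\phi_i$ satisfy $b_i=(f,\phi_i)\ne0$, and $\dim H_k=\min(k+1,n)$. Let $\psi_i$ be an eigenvector of $B$ for $\mu_i$, and let $\epsilon_i$ be the sine of the angle between $\phi_i$ and $\psi_i$. This is at most the error $\|\phi_i-\psi_i\|$ used in [3].

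Throughout, $1\le j\le k+1$ and $j\le n-2$. The last condition only keeps a denominator in the next formula from vanishing. Put $d_j=\lambda_j-\lambda_{j+1}$, $\sigma_j=(\sum_{i>j}b_i^2)^{1/2}\le1$, and

$$\tau_j=\frac{\sigma_j}{|b_j|}\left(\prod_{i<j}\frac{\lambda_i-\lambda_{\min}}{\lambda_i-\lambda_j}\right)\left[T_{k-j+1}\left(\frac{\lambda_j-\lambda_{\min}+d_j}{\lambda_j-\lambda_{\min}-d_j}\right)\right]^{-1},\tag{1.1}$$

where $T_m$ is the Chebyshev polynomial of degree $m$. The main theorem of [3] is Theorem 5.3, whose case $j=1$ is Theorem 5.1. In its corrected form (see Paige [7] and Parlett [8]) it reads

$$0\le\lambda_j-\mu_j\le(\lambda_j-\lambda_{\min})\tau_j^2+\sum_{i<j}(\lambda_i-\lambda_{\min})\epsilon_i^2.\tag{1.2}$$

The inequality actually printed in [3] follows from (1.2) when $j=1$ or $0\le A\le I$, and is false in general.

After choosing a polynomial $p$, the classical argument [3, 7, 8] takes three steps. It estimates the Rayleigh quotient of $p(A)f$. It makes this vector orthogonal to $\psi_1,\dots,\psi_{j-1}$ and estimates the loss. Finally, to reach an a priori bound, it estimates the $\epsilon_i$ by the errors in the eigenvalues and proceeds recursively. Saad's shorter argument [9], reproduced in [2], proves a different inequality, whose constant contains the unknown factors $(\mu_i-\lambda_j)^{-1}$.

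We replace all three steps by the computation of one trace. The only property of $\psi_i$ needed for the last term of (1.2) is that it lies in $H_k$. For $j=1$ there is little to save; the point is that a general $j$ costs no more. The proof also yields more than (1.2). The right-hand side bounds the *sum* of the first $j$ errors, and each $\epsilon_i$ may be replaced by $\tau_i$, which removes the recursion.

The ingredients are not new. The polynomial is Kaniel's, and its use to bound the distance from $\phi_j$ to $H_k$ is Saad's [9]. Eigenvalue bounds in terms of such distances and of principal angles appear in [4, 5], and for the block Lanczos method in [6]. The closest is Theorem 2.4 of Knyazev and Argentati [4], which is proved by majorization and uses the same auxiliary subspace as Section 2. Knyazev's inequality [4, (2.10)] could also replace Section 2 when only the $j$th error is wanted. Our trace inequality is a form of a Frobenius norm bound familiar in low-rank approximation; cf. [1]. What is offered here is the derivation of Kaniel's theorem from it, which I have not seen elsewhere.

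Section 2 gives the trace inequality and Section 3 completes the proof. Only the spectral theorem and elementary properties of $T_m$ are assumed. Section 4, which is not part of the proof, compares the result with the statements printed in [3].

**2. A Trace Inequality for the Matrix B.** Denote by

$$s_i=\|\phi_i-P\phi_i\|$$

the distance from $\phi_i$ to $H_k$. We first recall Cauchy's interlacing inequality.

PROPOSITION 2.1. *The $i$th largest eigenvalue $c_i'$ of a compression $C'$ of a symmetric matrix $C$ is at most the $i$th largest eigenvalue $c_i$ of $C$. In particular, $\mu_i\le\lambda_i$.*

*Proof.* The span of the first $i$ eigenvectors of $C'$ contains a unit vector $x$ orthogonal to the first $i-1$ eigenvectors of $C$. Then $c_i'\le(C'x,x)=(Cx,x)\le c_i$. ∎

THEOREM 2.1. *For $j\le\dim H_k$,*

$$\sum_{i\le j}(\lambda_i-\mu_i)\le\sum_{i\le j}(\lambda_i-\lambda_{\min})\,s_i^2.\tag{2.1}$$

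*Proof.* Adding a multiple of $I$ to $A$ changes neither side, so assume $\lambda_{\min}=0$. Choose a $j$-dimensional subspace $S\subset H_k$ containing $P\phi_1,\dots,P\phi_j$, and let $Q$ be the orthogonal projection on $S$. For $i\le j$ we have $Q\phi_i=QP\phi_i=P\phi_i$. Since $A$ and $B$ have the same compression to $S$, Proposition 2.1 applied to $B$ gives the first inequality in

$$\sum_{i\le j}\mu_i\ \ge\ \operatorname{tr}(QAQ)\ =\ \sum_{i=1}^n\lambda_i\|Q\phi_i\|^2\ \ge\ \sum_{i\le j}\lambda_i(1-s_i^2).$$

The second inequality drops the nonnegative terms with $i>j$. ∎

**3. The Estimate for the Leading Eigenvalues.**

LEMMA 3.1. *If $j\le\min(k+1,n-2)$, then $s_j\le\tau_j$.*

*Proof.* The polynomial

$$p(x)=T_{k-j+1}\left(\frac{2x-\lambda_{j+1}-\lambda_{\min}}{\lambda_{j+1}-\lambda_{\min}}\right)\prod_{i<j}(\lambda_i-x)$$

has degree $k$, so $p(A)f\in H_k$. It vanishes at $\lambda_1,\dots,\lambda_{j-1}$ and is positive at $\lambda_j$. On $[\lambda_{\min},\lambda_{j+1}]$ its modulus is at most $M=\prod_{i<j}(\lambda_i-\lambda_{\min})$. Hence

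$$s_j\le\left\|\frac{p(A)f}{b_j\,p(\lambda_j)}-\phi_j\right\|=\frac{\big\|\sum_{i>j}b_i\,p(\lambda_i)\phi_i\big\|}{|b_j|\,p(\lambda_j)}\le\frac{M\sigma_j}{|b_j|\,p(\lambda_j)}=\tau_j.\qquad∎$$

THEOREM 3.1. *In the setting of Section 1, for $1\le j\le\min(k+1,n-2)$,*

$$0\le\lambda_j-\mu_j\le\sum_{i\le j}(\lambda_i-\mu_i)\le\sum_{i\le j}(\lambda_i-\lambda_{\min})\min(\tau_i^2,\epsilon_i^2).\tag{3.1}$$

*In particular, (1.2) holds, and so does the a priori estimate*

$$\sum_{i\le j}(\lambda_i-\mu_i)\le\sum_{i\le j}(\lambda_i-\lambda_{\min})\tau_i^2.\tag{3.2}$$

*Proof.* Each $\lambda_i-\mu_i$ is nonnegative by Proposition 2.1. In (2.1) we have $s_i\le\tau_i$ by Lemma 3.1, and $s_i\le\epsilon_i$ because $H_k$ contains the line spanned by $\psi_i$. This proves (3.1). For (1.2), choose $\tau_j$ in the last term and $\epsilon_i$ in the others. For (3.2), choose $\tau_i$ in every term. ∎

*Remark.* The estimates for the smallest eigenvalues follow on replacing $A$ by $-A$.

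*Remark.* The proof also covers a bounded self-adjoint operator on a Hilbert space. Suppose its spectrum consists of simple eigenvalues $\lambda_1>\cdots>\lambda_j$, with $b_1,\dots,b_j\neq0$, and a subset of $[\lambda_{\min},\lambda_{j+1}]$, where $\lambda_{\min}<\lambda_{j+1}<\lambda_j$. Read $\sigma_j^2$ as $1-\sum_{i\le j}b_i^2$. In Theorem 2.1, $Q$ has finite rank, and the lower bound for the trace follows from $A\ge\sum_{i\le j}\lambda_i(\cdot,\phi_i)\phi_i$ when $\lambda_{\min}=0$. In Lemma 3.1 the sum over $i>j$ becomes $p(A)(f-\sum_{i\le j}b_i\phi_i)$, whose norm is again at most $M\sigma_j$.

**4. Comparison with the Printed Estimates.** Formula (5.7) of [3] differs from (1.2) in two essential respects. It omits the numerators $\lambda_i-\lambda_{\min}$ of the product in (1.1), and it gives $\epsilon_i^2$ the weight $\lambda_i$ instead of $\lambda_i-\lambda_{\min}$. It also has $1$ for $\sigma_j$ and $\|\phi_i-\psi_i\|$ for $\epsilon_i$, which only weakens it when the weights are nonnegative. Thus (1.2) implies the printed formula for $j=1$ without restriction, and for every $j$ when $\lambda_{\min}\ge0$ and $\lambda_1-\lambda_{\min}\le1$. In general both corrections are needed.

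*Example.* Take $A=\operatorname{diag}(3,2,1,0)$, $k=1$, $j=2$, and $f$ proportional to $(1,\eta,\eta,\eta)$ with $\eta>0$. Then $H_1$ is spanned by $f$ and $(0,1,2,3)$, and does not contain $\phi_1$. As $\eta\to0$ we have $\mu_2\to3/7$ and, with the appropriate normalization, $\psi_1\to\phi_1$. Fix $\eta$ so small that

$$\lambda_2-\mu_2>\lambda_1\|\phi_1-\psi_1\|^2>0.$$

If $A$ is replaced by $tA$, both of these quantities are multiplied by $t$, while the printed Chebyshev term is divided by $t$. The printed formula therefore fails for large $t$, although $\lambda_{\min}=0$. If instead $A$ is replaced by $A-cI$ with $c\to+\infty$, the printed term $\lambda_1\|\phi_1-\psi_1\|^2$ tends to $-\infty$, while the error and the Chebyshev term are unchanged. So the printed weights fail even when the numerators are restored.

Next we check that nothing is lost by discarding the recursion. Lemma 5.3 of [3] bounds $\epsilon_i^2$ by $(\lambda_i-\mu_i)/d_i$ plus nonnegative terms. The value inserted there for $\lambda_i-\mu_i$ comes from (1.2), and is at least $(\lambda_i-\lambda_{\min})\tau_i^2$. The recursion therefore replaces the $i$th term of the sum in (1.2) by at least

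$$\frac{\lambda_i-\lambda_{\min}}{d_i}\cdot(\lambda_i-\lambda_{\min})\tau_i^2 .$$

The first factor is at least $1$, so (3.2) is never worse. If $\lambda_j\ge0$, this remains true when the recursion is run with the printed weights $\lambda_i$, however negative $\lambda_{\min}$ may be, because then $\lambda_i\ge d_i$ for $i<j$.

Close eigenvalues are treated, as in [3], by giving $p$ more zeros. Let $j\le m\le\min(k+1,n-2)$ and $\lambda_{m+1}\le\beta<\lambda_m$. In the proof of Lemma 3.1, take the product over $i\le m$, $i\ne j$, and use the Chebyshev polynomial of degree $k-m+1$ for $[\lambda_{\min},\beta]$. The same computation gives

$$s_j\le\frac{\sigma_m}{|b_j|}\left(\prod_{i\le m,\ i\ne j}\frac{\lambda_i-\lambda_{\min}}{|\lambda_i-\lambda_j|}\right)\left[T_{k-m+1}\left(\frac{2\lambda_j-\beta-\lambda_{\min}}{\beta-\lambda_{\min}}\right)\right]^{-1}.\tag{4.1}$$

For $j=1$, $m=2$, $\beta=\lambda_3$, inequalities (2.1) and (4.1) give Theorem 5.2 of [3], with the factor $(\lambda_2-\lambda_{\min})^2$ restored.

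Consider finally the numerical example of [3]. There $\lambda_1=1$, $\lambda_2=0.99$, $\lambda_3=0.96$, the other eigenvalues lie in $[0,0.9]$, $\lambda_{\min}=0$, $|b_1|=|b_2|=|b_3|=0.01$, and $k=52$. Apply (4.1) with $m=3$ and $\beta=0.9$, and use $T_{50}(x)\ge\frac12(x+\sqrt{x^2-1})^{50}$ for $x\ge1$:

$$\begin{aligned}
s_1^2&\le4\,(4\cdot10^{-6})^{-2}(1.924)^{-100}<10^{-17},\\
s_2^2&\le4\,(3\cdot10^{-6})^{-2}(1.863)^{-100}<4.3\cdot10^{-16},\\
s_3^2&\le4\,(12\cdot10^{-6})^{-2}(5/3)^{-100}<1.9\cdot10^{-12}.
\end{aligned}$$

By (2.1), the errors in the first three eigenvalues are less than $10^{-17}$, $5\cdot10^{-16}$ and $2\cdot10^{-12}$, respectively. The bounds obtained in [3], by recursion and with coarser arithmetic, are $10^{-16}$, $10^{-13}$ and $10^{-10}$.

---

1. P. DRINEAS, I. C. F. IPSEN, E.-M. KONTOPOULOU & M. MAGDON-ISMAIL, "Structural convergence results for approximation of dominant subspaces from block Krylov spaces," *SIAM J. Matrix Anal. Appl.*, v. 39, 2018, pp. 567–586. arXiv:1609.00671.

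2. C. JOHNSON & A. D. KENNEDY, "Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices," arXiv:1110.3034, 2011.

3. S. KANIEL, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.

4. A. V. KNYAZEV & M. E. ARGENTATI, "Rayleigh–Ritz majorization error bounds with applications to FEM," *SIAM J. Matrix Anal. Appl.*, v. 31, 2010, pp. 1521–1537. arXiv:math/0701784.

5. A. V. KNYAZEV & J. E. OSBORN, "New a priori FEM error estimates for eigenvalues," *SIAM J. Numer. Anal.*, v. 43, 2006, pp. 2647–2667.

6. R.-C. LI & L.-H. ZHANG, "Convergence of the block Lanczos method for eigenvalue clusters," *Numer. Math.*, v. 131, 2015, pp. 83–113.

7. C. C. PAIGE, *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*, Ph.D. thesis, University of London, 1971.

8. B. N. PARLETT, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, N. J., 1980.

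9. Y. SAAD, "On the rates of convergence of the Lanczos and the block-Lanczos methods," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 687–706.
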